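# LLM Cache Bandit with Heterogeneous Queries: Tight Problem-Dependent Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online caching of LLM responses when queries have different sizes, their popularities and costs are unknown, and a cost is observed only on a miss. Let $H=\sum_{q\in\mathcal M^*}P(q)/\Delta_q$, where $P(q)$ and $\Delta_q$ are the popularity and the gap of a query in the optimal cache. Yang, Xie, Lian and Chen proved a regret bound of $\widetilde O(NlH)$, where $N$ is the number of queries and $l$ is at most the number of entries the cache can hold. We reduce the coefficient $Nl$ to $1+l\sigma^2$, where $\sigma^2$ is the largest cost variance and is unknown to the algorithm. The bound also has an additive term that does not depend on the gaps. For deterministic costs, the whole factor $Nl$ disappears. A lower bound shows that the new coefficient is optimal up to logarithmic factors at every noise level. The algorithm replaces the knapsack oracle by a tree of learners that divide the cache space among the queries.

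## 1 Introduction

An LLM service can avoid paying twice for the same answer by storing it. The benefit of storing an answer depends on how often the query returns and how much it costs to process, and both have to be learned while the service runs. Zhu et al. [1] formulated this as a bandit problem with entries of equal size. Yang et al. [2] allowed unequal sizes, so that the best cache solves a knapsack problem. Their main theorem gives the algorithm VSOCB problem-dependent regret $\widetilde O(NlH)$, problem-independent regret $\widetilde O(\sqrt{NlT})$, and $O(N\log T)$ calls to a knapsack `Oracle`. They leave open the right dependence on parameters other than the horizon $T$.

This paper determines the coefficient of $H$. There are three difficulties. (1) After $t$ rounds, the popularity of a fixed set of queries is known to accuracy $1/\sqrt t$. Adding the confidence radii of its $l$ members gives only $\sqrt{l/t}$, and with unequal sizes two good caches can differ in $l$ entries. (2) The cost of a query is learned only while the query is outside the cache. (3) Each admission costs a miss, so the cache cannot follow a rapidly changing recommendation.

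Our algorithm, **Budget Tree Cache Bandit (BTCB)**, has one component for each difficulty.

1) *Learning to divide space.* The queries are the leaves of a balanced binary tree. For each node and each budget, a small learner decides how to divide that budget between the two children. Only the learners visited by the optimal cache enter the analysis, and each is charged to the part of $H$ below it.

2) *Height-dependent confidence terms.* Learners at different heights receive different cost estimates. These are chosen so that the error of unobserved costs can be charged to queries that the proposed cache leaves out.

3) *Probes of random length.* Most proposals are never installed. Occasionally one is installed for a random, heavy-tailed number of rounds. This collects enough cost samples with few changes of the cache.

**Theoretical Analysis.** Let $l_{\max}$ be the largest number of entries that fit in the cache. We prove the following.

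1) *Regret bound.* BTCB has regret $\widetilde O((1+l\sigma^2)H+l\,l_{\max})$. If costs are known to be deterministic, the bound is $\widetilde O(H+l_{\max})$.

2) *Matching lower bound.* No policy has a coefficient of smaller order than $1+l\sigma^2/\log l$, already at horizons polynomial in $l$.

3) *A version with few `Oracle` calls.* With the exact `Oracle` of [2], the same probes give the coefficient $l$, which is optimal for constant $\sigma$ up to logarithms. This version makes $\widetilde O(l_{\max})$ calls.

**Table 1: Results for heterogeneous query sizes.** Logarithmic factors are omitted.

| | Problem-dependent regret | Problem-independent regret | `Oracle` calls |
|---|---|---|---|
| VSOCB [2] | $NlH$ | $\sqrt{NlT}$ | $N$ |
| BTCB (Theorem 4.3) | $(1+l\sigma^2)H+l\,l_{\max}$ | $\sqrt{lT}+l\,l_{\max}$ | none; $M^2+N$ work per round at capacity $M$ |
| Exact `Oracle` version (Theorem 5.1) | $lH+l\,l_{\max}$ | $\sqrt{lT}+l\,l_{\max}$ | $l_{\max}$ |
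| Lower bound (Theorem 6.1) | $(1+l\sigma^2)H$ | | |

## 2 Related work

**Cache for LLMs:** For equal sizes, Zhu et al. [1] obtained regret $\widetilde O(MN\sqrt T)$, and Liu et al. [3] improved it to $\widetilde O(\sqrt{NT})$. Later work studies semantic caches [4, 5], where a stored answer may serve a different query. The closest work is [2], whose problem-dependent bound is the best we know for unequal sizes. We use its model, its gaps, and its idea of recommending a cache and waiting for the entries to arrive. Section 5 adapts its accumulation rule for calling the `Oracle`.

**Knapsack problem:** Rahmanian and Warmuth [6] study online learning over dynamic programs, including knapsack, with full information. Placing a learner at each state and decomposing regret along the comparator goes back to counterfactual regret minimization [7] and online Markov decision processes [8]. We apply this to a recursion of logarithmic depth and show that the complexity $H$ splits additively over each level.

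**Multi-armed bandit:** Gap-dependent analyses of combinatorial bandits appear in [9, 10], and Lemma A.5 adapts their way of sharing a gap among arms. Our local update is the product rule with several learning rates of Koolen and van Erven [11]; see also [12]. Such second-order bounds are known to give fast rates under a Bernstein condition [13]. The height-dependent confidence terms were suggested by the dilated bonuses of Luo, Wei and Lee [14]. The lower bound uses the moment-matching priors developed for estimating the $L_1$ norm [15, 16].

## 3 Problem Setting

### 3.1 Caching with Variable Size Queries

The model is that of [2]. There is a set $\mathcal Q$ of $N$ queries. Query $q$, together with its response, has a positive integer size $S(q)$, and it is requested with probability $P(q)>0$. Its successive processing costs are i.i.d. in $[c_1,c_2]$, where $0<c_1<c_2$, with mean $C^*(q)$. They are independent of the requests and of the costs of other queries. We rescale so that $c_2=1$ and put

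$$\kappa=1/c_1,\qquad \sigma^2=\max_q\operatorname{Var}(C(q))\le\tfrac14,\qquad w(q)=P(q)C^*(q).$$

For a function $f$ on $\mathcal Q$, write $f(B)=\sum_{q\in B}f(q)$. The cache has integer capacity $M$, and a set $B$ is *feasible* if $S(B)\le M$. Fix a feasible set $\mathcal M^*$ maximizing $w$, and let $\Delta(B)=w(\mathcal M^*)-w(B)$.

### 3.2 Online Learning

**Online cache bandit.** In round $t$ the agent holds a feasible cache $\mathcal M_t$, with $\mathcal M_1=\emptyset$, and sees an independent request $q_t\sim P$. A hit is free and reveals no cost. On a miss the agent pays and observes a cost, and learns $S(q_t)$. The next cache must satisfy $\mathcal M_{t+1}\subseteq\mathcal M_t\cup\{q_t\}$. Statistics about evicted queries may be kept. The agent initially knows only $N$, $M$, $T$ and the cost range. We write $\mathcal Q_t$ for the queries seen by the end of round $t$.

**Learning objective.** The regret is the expected cost in excess of that of $\mathcal M^*$:

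$$Reg(T)=\mathbb E\sum_{t=1}^T\Delta(\mathcal M_t).$$

Throughout,

$$J=1+\lceil\log_2T\rceil,\qquad D=\lceil\log_2N\rceil,\qquad L=\ln\big(12(M+1)NT^2\big).$$

Constants in upper bounds depend only on $\kappa$, and $\widetilde O$ hides powers of $L$.

## 4 Budget Tree Cache Bandit

### 4.1 Algorithm

BTCB runs in iterations (Algorithm 1). Iteration $k$ starts in round $t_k$. It consists of one learning round, possibly followed by a probe.

**Query record.** Suppose $q$ has missed $n$ times before round $t_k$. Let $\widehat C_k(q)$ be the mean of its observed costs (zero if $n=0$), and let $V$ be their unbiased sample variance. The confidence radius is

$$r_k(q)=\min\Big\{1,\sqrt{2VL/n}+5L/n\Big\}\ \text{ if } n\ge2,\qquad r_k(q)=1\ \text{ otherwise.}\tag{1}$$

The *exposure* of $q$ is $\tau^{(t)}(q)=1+|\{s<t:q\notin\mathcal M_s\}|$, and $\tau_k=\tau^{(t_k)}$. An unseen query has $\tau_k(q)=t_k$.

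**Budget tree.** Take a complete binary tree of height $D$ and place the queries on distinct leaves uniformly at random. The placement is generated lazily: a query receives a random free leaf when it first arrives. We identify a node with the set of queries below it.

There is a weight $W(u,s,a,\eta)$, initially 1, for each internal node $u$, budget $s\in\{0,\dots,M\}$, split $a\in\{0,\dots,s\}$ and rate $\eta\in\{2^{-1},\dots,2^{-J}\}$. A node $u$ with budget $s$ draws $a$ with probability proportional to $\sum_\eta\eta\,W(u,s,a,\eta)$. It passes $a$ to its left child and $s-a$ to its right child.

To draw a *proposal*, give budget $M$ to the root and select each query whose leaf receives at least its size. A proposal is always feasible. It is stored as a vector of leaf budgets, so a query's membership can be tested as soon as the query has been seen.

**Height-dependent update.** Let $x^{u,s}(q)$ be the probability that $q\in u$ is selected when the draw starts at $u$ with budget $s$. Let $x^{u,s,a}(q)$ be this probability given that $u$ chooses $a$. Nodes of height $j\in\{1,\dots,D\}$ use the score

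$$g_k^j(q)=\frac13\Big[\widehat C_k(q)-3r_k(q)+\frac{D-j+1}{D}\big(\widehat C_k(q)+r_k(q)\big)\Big]\in[-1,1].\tag{2}$$

Let $q=q_{t_k}$. For each ancestor $u$ of $q$, of height $j$, and all $s,a,\eta$, we set

$$\rho_k(u,s,a)=g_k^j(q)\big(x^{u,s,a}(q)-x^{u,s}(q)\big),\qquad W(u,s,a,\eta)\leftarrow W(u,s,a,\eta)\big(1+\eta\rho_k(u,s,a)\big).\tag{3}$$

All probabilities are computed before the update. At other nodes $\rho_k=0$.

**Recommend and wait.** Each round is served under a pair $(B,Z)$, where $B$ is feasible and $Z$ is a set of queries, disjoint from $B$, to be kept out of the cache. The target $\widehat{\mathcal M}_t$ starts as $B\cap\mathcal Q_{t-1}$. The other queries of $\mathcal Q_{t-1}\setminus Z$ are then added in order of first arrival whenever they fit. For $t\ge2$ the cache is

$$\mathcal M_t=(\mathcal M_{t-1}\cup\{q_{t-1}\})\cap\widehat{\mathcal M}_t.$$

> **Algorithm 1: BTCB**
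>
> For $k=1,2,\dots$, while the next round $t_k$ is at most $T$:
>
> 1. Record $\widehat C_k,r_k,\tau_k$.
> 2. Draw a proposal $B_k$ from the tree.
> 3. If $k\in\{1,2,4,\dots\}$, set the base cache $R$ to $B_i$, with $i$ uniform on $\{1,\dots,k\}$.
> 4. Serve round $t_k$ under $(R,\emptyset)$.
> 5. Update the tree by (3).
> 6. Independently draw $\Lambda_k\in\{1,\dots,T\}$ with $\Pr(\Lambda_k\ge n)=1/n$. Let $Z_k=\{q\notin B_k:\tau_k(q)\le\Lambda_k\}$.
> 7. If $Z_k\ne\emptyset$ or $\Lambda_k\ge t_k$, run a *probe*: serve the next $\Lambda_k$ rounds under $(B_k,Z_k)$, stopping at round $T$.

The test in line 7 needs only the seen queries, because an unseen query can lie in $Z_k$ only if $\Lambda_k\ge t_k$.

### 4.2 Regret Bound

The valid caches and the gaps are those of [2].

**Definition 4.1 (Valid cache).** A feasible set is *valid* if no further query fits in it. Let $l_{\max}$ and $l_{\min}$ be the largest and smallest cardinalities of a valid set, and let $l=\min\{l_{\max},N-l_{\min}\}$.

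Since $w>0$, the set $\mathcal M^*$ is valid. We assume $l\ge1$, since otherwise nothing fits or everything fits.

**Definition 4.2 (Gap and complexity).** For $q\in\mathcal M^*$, let $\Delta_q$ be the minimum of $\Delta(B)$ over valid sets $B$ with $q\notin B$, or $+\infty$ if there is none. For $U\subseteq\mathcal Q$ and $\theta\ge0$, let

$$H_U(\theta)=\sum_{q\in U\cap\mathcal M^*}\frac{P(q)}{\Delta_q+\theta},\qquad H(\theta)=H_{\mathcal Q}(\theta),\qquad H=H(0).$$

**Theorem 4.3.** *BTCB satisfies the following on every instance and for every $T$.*

*(1) If the optimal cache is unique, then*

$$Reg(T)=O\Big(L^4\Big[(1+l\sigma^2)\sum_{q\in\mathcal M^*}\frac{P(q)}{\Delta_q}+l\,l_{\max}\Big]\Big).$$

*(2) In all cases, $Reg(T)=O\big(L^{5/2}\sqrt{lT}+L^4\,l\,l_{\max}\big)$.*

*(3) It calls no `Oracle`, uses $\widetilde O(M^2+N)$ arithmetic operations per round, and changes the pair $(B,Z)$ at most $O(J\min\{N,Jl_{\max}\})$ times.*

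**Corollary 4.4.** *Suppose the costs are unknown but are known to be deterministic. Omit lines 6–7, and set $r_k(q)=1$ for unseen queries and $r_k(q)=0$ otherwise. Then $Reg(T)=O(L^4(H+l_{\max}))$.*

The proofs are in Appendices A and B. Up to logarithms, part (1) divides the coefficient in [2] by $N$ at every noise level, and by $Nl$ when $\sigma^2\le1/l$.

The additive term does not exceed the bounds of [2]. If some valid $B\ne\mathcal M^*$ exists, then $\Delta_q\le P(\mathcal M^*\setminus B)$ for all $q\in\mathcal M^*\setminus B$. Hence $H\ge1$ and $l\,l_{\max}\le NlH$. For part (2), regret is at most $T$, and $\min\{T,l\,l_{\max}\}\le\sqrt{NlT}$.

## 5 Probing with an Exact `Oracle`

### 5.1 Algorithm

The tree stores $\widetilde O(NM^2)$ weights and needs more computation than VSOCB. When computation is the main concern, the proposals can come from an exact knapsack solver.

Let $\widehat P_k(q)$ and $r_k^P(q)$ be the empirical mean and the radius (1) for the $t_k-1$ indicators $\mathbb I\{q_s=q\}$, $s<t_k$. Let $t'$ and $\tau'$ be the values of $t_k$ and $\tau_k$ at the latest `Oracle` call. Delete line 5 and replace line 2 by the following rule.

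> If $k=1$, or $t_k\ge2t'$, or $\tau_k(q)\ge4\tau'(q)$ for some $q$, call the `Oracle`. It returns a feasible set $B_k$ of seen queries maximizing the sum of
> $$v(q)=\big(\widehat P_k(q)-r_k^P(q)\big)_+\big(\widehat C_k(q)-r_k(q)\big)_+.$$
> Otherwise set $B_k=B_{k-1}$.

For an unseen query the third condition implies the second, so only seen queries need checking.

### 5.2 Regret Bound

**Theorem 5.1.** *This algorithm has (1) regret $O(L^3(lH+l\,l_{\max}))$ when the optimal cache is unique, (2) regret $O(L^2\sqrt{lT}+L^3l\,l_{\max})$ in all cases, and (3) at most $O(J\min\{N,Jl_{\max}\})$ `Oracle` calls.*

The proof is in Appendix C.

## 6 Lower Bound

**Theorem 6.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ be even, $N\ge n+3$, $0\le\sigma\le(1-c_1)/2$, $h\ge n^2$ and $T\ge n^4h^2$. For every policy there is an instance with $N$ queries, $M=2n$, $l=l_{\max}=n$, cost variances at most $\sigma^2$, and a unique optimal cache, such that $H\ge h/15$ and*

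$$Reg(T)\ge c\Big(1+\frac{l\sigma^2}{\ln l}\Big)H.$$

The proof is in Appendix D. Take $N=n+3$, $h=n^p$ and $T=n^{4+2p}$ for a fixed integer $p\ge2$. Then $L=O(\log n)$, so the bound matches Theorem 4.3(1) up to a power of $\log n$. Since $p$ is arbitrary, allowing a larger additive term polynomial in $M$ and $N$ would not permit a better coefficient.

In the hard instance, one query competes with the cheaper half of $n$ small queries. The total value of that half is a nonsmooth function of the mean costs. Estimating it takes many samples, and these can be collected only by leaving the cache that holds all the small queries.

## 7 Conclusion

Up to logarithms, the best coefficient of $\sum_{q\in\mathcal M^*}P(q)/\Delta_q$ that holds uniformly over instances is $1+l\sigma^2$. The number of queries does not enter it, and the number of cache entries enters only through cost noise.

We do not claim optimality on each individual instance. We have not optimized the logarithms, which include $\log M$, and we do not know whether the additive term $l\,l_{\max}$ is needed. It is also open whether the coefficient $1+l\sigma^2$ can be reached with the computation used in Section 5.

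## Appendix A: Lemmas Common to Both Algorithms

We condition on the placement of the queries on the leaves, which is independent of requests and costs. Sums over $k$ run over iterations with $t_k\le T$. Let $\mathcal F_k$ be the history before iteration $k$; it determines $t_k$. Given $\mathcal F_k$, the variables $B_k$, $q_{t_k}$ and $\Lambda_k$ are independent, and $q_{t_k}\sim P$. Put

$$x_k(q)=\Pr(q\in B_k\mid\mathcal F_k),\qquad\mathcal R=\mathbb E\sum_k\Delta(B_k).$$

A *mixture* is a convex combination $y$ of indicator vectors of feasible sets. We write $\Delta(y)=w(\mathcal M^*)-\sum_qw(q)y(q)\ge0$.

**Lemma A.1 (Gaps).** *Let $B$ be feasible and $\theta>0$.*

*(a) $|B\setminus\mathcal M^*|\le l$.*

*(b) $\mathcal M^*\setminus B$ is a disjoint union $Y_1\cup Y_2$ with $|Y_1|\le l$, $\Delta_q\le\Delta(B)$ for $q\in Y_1$, and $P(Y_2)\le\kappa\Delta(B)$.*

*(c) If $B\triangle\mathcal M^*\subseteq U$, then $P(B\triangle\mathcal M^*)\le A_U(\theta)(\Delta(B)+\theta)$, where $A_U(\theta)=2\kappa(H_U(\theta)+\kappa)$.*

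*Proof.* Extend $B$ to a valid set $B'$. The difference of two valid sets has at most $l_{\max}$ elements and at most $N-l_{\min}$ elements. This proves (a), and it bounds the size of $Y_1=\mathcal M^*\setminus B'$. For $q\in Y_1$ we have $\Delta_q\le\Delta(B')\le\Delta(B)$. The remainder $Y_2$ lies in $B'\setminus B$, so $c_1P(Y_2)\le w(B')-w(B)\le\Delta(B)$. This proves (b).

By (b), $P(\mathcal M^*\setminus B)\le(\Delta(B)+\theta)H_U(\theta)+\kappa\Delta(B)$. Optimality of $\mathcal M^*$ gives

$$c_1P(B\setminus\mathcal M^*)\le w(B\setminus\mathcal M^*)\le w(\mathcal M^*\setminus B)\le P(\mathcal M^*\setminus B).$$

Since $1+\kappa\le2\kappa$, part (c) follows. ∎

**Lemma A.2 (Confidence).** *Except with probability $7NTe^{-L}\le1/T$, all $k$ and $q$ satisfy*

$$|\widehat C_k(q)-C^*(q)|\le r_k(q),\qquad P(q)r_k(q)\le\sqrt{\frac{8\sigma^2LP(q)}{\tau_k(q)}}+\frac{32L}{\tau_k(q)}.\tag{4}$$

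*Proof.* We use [17, Theorems 4 and 10]. Take $n\ge2$ i.i.d. variables in $[0,1]$ with mean $\mu$, variance $v$, sample mean $\bar X$ and unbiased sample variance $V$. Each of the following holds with probability at least $1-\delta$:

$$\pm(\mu-\bar X)\le\sqrt{\frac{2V\ln(2/\delta)}n}+\frac{7\ln(2/\delta)}{3(n-1)},\qquad\sqrt V\le\sqrt v+\sqrt{\frac{2\ln(1/\delta)}{n-1}}.$$

Use $\delta=2e^{-L}$ for each sign and $\delta=e^{-L}$ for the last inequality. Except with probability $5e^{-L}$, the radius $r$ of (1) then satisfies

$$|\bar X-\mu|\le r\le\sqrt{2vL/n}+8L/n.\tag{5}$$

Take a union bound over all queries and all $n\le T$.

Let $n_t$ be the number of misses of $q$ before round $t$. In a round with $q\notin\mathcal M_t$, the conditional mean of $e^{-\mathbb I\{q_t=q\}}$ is at most $e^{-P(q)/2}$. Hence $\exp(P(q)(\tau^{(t)}(q)-1)/2-n_t)$ is a supermartingale starting at 1. By Ville's inequality, except with probability $e^{1/2-L}\le2e^{-L}$,

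$$n_t\ge P(q)\tau^{(t)}(q)/2-L\quad\text{for all }t.\tag{6}$$

If $P(q)\tau_k(q)\ge4L$, then $n_{t_k}\ge P(q)\tau_k(q)/4\ge2$, and (5) gives (4). Otherwise $P(q)r_k(q)\le P(q)\le4L/\tau_k(q)$. ∎

Call $q$ *resident* if $\tau^{(t)}(q)<t/2$ for some $t\le T$. Let $\mathcal U$ be the random set of resident queries.

**Lemma A.3 (Exposure).**

*(a) Always $|\mathcal U|\le\min\{N,4Jl_{\max}\}$ and $|\mathcal U\setminus\mathcal M^*|\le4Jl$.*

*(b) Each $q$ lies in at most $J$ of the sets $Z_k$, and $\mathbb E\sum_k(1-x_k(q))/\tau_k(q)\le J$.*

*(c) For any $\mathcal F_k$-measurable mixtures $y_k$,*

$$\mathbb E\sum_k\sum_{q\notin\mathcal M^*}\frac{y_k(q)(1-x_k(q))}{\tau_k(q)}\le6J^2l.$$

*Proof.* (a) Suppose $\tau^{(t)}(q)<t/2$ with $2^i\le t<2^{i+1}$. Then $q$ was cached in more than $2^{i-1}$ of the first $2^{i+1}$ rounds. At most $4l_{\max}$ queries have this property, and there are at most $J$ values of $i$. For the second bound, use also $|\mathcal Q\setminus\mathcal M^*|\le N-l_{\min}$.

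(b) If $q\in Z_k$, a probe keeps $q$ out for $\Lambda_k\ge\tau_k(q)$ rounds. Its exposure therefore doubles before any further iteration. Exposures lie in $[1,T]$, so this happens at most $J$ times. The bound in expectation follows from

$$\Pr(q\in Z_k\mid\mathcal F_k)=(1-x_k(q))/\tau_k(q).\tag{7}$$

(c) By Lemma A.1(a) and $t_k\ge k$, the terms with $\tau_k(q)\ge t_k/2$ sum to at most $\sum_k2l/k\le2Jl$. By (7), the other terms contribute at most the expected number of pairs $(k,q)$ with $q\in Z_k\setminus\mathcal M^*$ and $\tau_k(q)<t_k/2$. By (a) and (b) there are at most $4J^2l$ such pairs. ∎

Cut the rounds into *stays* at each redraw of $R$ and at the start and end of each probe. The pair $(B,Z)$ is constant during a stay. Let $K$ be the number of stays.

**Lemma A.4 (From proposals to caches).** *Always $K\le5J+2J|\mathcal U|$, and*

$$Reg(T)\le2J\mathcal R+O(J^2l\,l_{\max}).$$

*Proof.* A probe with $\Lambda_k\ge t_k/2$ multiplies the time by at least $3/2$, so there are at most $2J$ of these. Every other probe has a resident query in $Z_k$, so there are at most $J|\mathcal U|$ of those. There are at most $J$ redraws. This bounds $K$.

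If round $t$ is served under $(B,Z)$, then $\Delta(\mathcal M_t)\le\Delta(B)+P(B\setminus\mathcal M_t)$. Consider the terms $\Delta(B)$ first. The base cache drawn at $k=2^i$ serves at most $2^i$ rounds, so its expected contribution is at most $\mathcal R$. Probes contribute at most $\mathbb E\sum_k\Lambda_k\Delta(B_k)\le J\mathcal R$, because $\mathbb E\Lambda_k\le J$. The total is at most $2J\mathcal R$.

The remaining terms sum to the expected number of *waiting misses*, meaning rounds with $q_t\in B\setminus\mathcal M_t$. A query of $B$ misses at most once in a stay, so there are at most $Kl_{\max}$ waiting misses. This suffices when $l=l_{\max}$.

Suppose instead that $l=N-l_{\min}<l_{\max}$, so that $N\le2l_{\max}$. A waiting miss is followed by an insertion unless it ends a stay. Insertions exceed evictions by at most $l_{\max}$. Evictions occur only when the target changes. This happens at most $K+N$ times: when a stay begins or a new query has been seen.

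A seen query outside $\widehat{\mathcal M}_t\cup Z$ does not fit in $\widehat{\mathcal M}_t$, so it lies outside every valid extension of $\widehat{\mathcal M}_t$. Each change therefore evicts at most $N-l_{\min}=l$ queries outside $Z$. Evictions of queries in $Z$ total at most $\sum_k|Z_k|\le NJ$. The number of waiting misses is thus at most

$$K+l_{\max}+(K+N)l+NJ=O(J^2l\,l_{\max}).\qquad∎$$

**Lemma A.5 (Sums of radii).** *Let $b_k(q)=\sqrt{\alpha P(q)/\tau_k(q)}+\beta/\tau_k(q)$ for constants $\alpha,\beta\ge0$. For $\theta>0$ and $\mathcal F_k$-measurable mixtures $y_k$,*

$$\mathbb E\sum_kb_k(\mathcal M^*\setminus B_k)\le\frac{\mathcal R+\theta T}8+J\big(4\alpha lH(\theta)+(4\alpha\kappa+\beta)l_{\max}\big),\tag{8}$$

$$\mathbb E\sum_k\sum_{q\notin\mathcal M^*}b_k(q)y_k(q)(1-x_k(q))\le\frac{\mathbb E\sum_k\Delta(y_k)+\theta T}4+6J^2l\big(\alpha A_{\mathcal Q}(\theta)+\beta\big).\tag{9}$$

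*Proof.* We use $\sqrt z\le a+z/(4a)$. Split $\mathcal M^*\setminus B_k$ as in Lemma A.1(b). Take $a=(\Delta_q+\theta)/(16l)$ on $Y_1$ and $a=P(q)/(16\kappa)$ on $Y_2$. Then

$$b_k(\mathcal M^*\setminus B_k)\le\frac{\Delta(B_k)+\theta}8+\sum_{q\in\mathcal M^*\setminus B_k}\frac1{\tau_k(q)}\Big(\frac{4\alpha lP(q)}{\Delta_q+\theta}+4\alpha\kappa+\beta\Big).$$

Lemma A.3(b) now gives (8).

For (9), write $A=A_{\mathcal Q}(\theta)$ and take $a=P(q)/(4A)$. This gives $b_k(q)\le P(q)/(4A)+(\alpha A+\beta)/\tau_k(q)$. Averaging Lemma A.1(c) gives $\sum_{q\notin\mathcal M^*}P(q)y_k(q)\le A(\Delta(y_k)+\theta)$, which handles the first term. Lemma A.3(c) handles the second. ∎

## Appendix B: Proof of Theorem 4.3 and Corollary 4.4

### B.1 Regret of the tree

The first lemma is the argument of [11], included for completeness.

**Lemma B.1.** *For all $u,s,a$ and every $\eta\in(0,1/2]$,*

$$\sum_k\rho_k(u,s,a)\le\frac{2L}\eta+\eta\sum_k\rho_k(u,s,a)^2.$$

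*Proof.* The mean of $\rho_k(u,s,\cdot)$ under the split distribution is zero. Hence (3) preserves $\sum_{a,\eta}W(u,s,a,\eta)=(s+1)J\le e^L$. The weights stay positive because $|\rho_k|\le1$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, each grid rate $\eta'$ satisfies $\eta'\sum\rho_k-\eta'^2\sum\rho_k^2\le L$.

If $\eta\ge2^{-J}$, use the grid rate in $(\eta/2,\eta]$. Otherwise $\sum\rho_k\le T\le1/\eta$. ∎

We now represent $\mathcal M^*$ in the tree. Give budget $S(q)$ to the leaf of each $q\in\mathcal M^*$ and budget zero to all other leaves. Add the unused capacity to one leaf of $\mathcal M^*$. Let $s_u^*$ be the total budget below $u$, and let $a_u^*$ be the corresponding split. The root has budget $M$.

For $0\le j\le D$, let $x_k^j(q)=x^{u,s_u^*}(q)$, where $u$ is the ancestor of $q$ at height $j$ and the weights are those at the start of iteration $k$. Thus $x_k^j$ is the mixture obtained by using the splits $a^*$ above height $j$ and the learned splits from height $j$ down. In particular $x_k^0=x^0$ is the indicator of $\mathcal M^*$, and $x_k^D=x_k$. Define

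$$y_k=\frac1D\sum_{j=1}^Dx_k^j,\qquad\mathcal Y=\mathbb E\sum_k\Delta(y_k),\qquad\Gamma_k=\sum_{j=1}^D\sum_qP(q)g_k^j(q)\big(x_k^{j-1}(q)-x_k^j(q)\big).$$

**Lemma B.2.** *For every $\theta>0$,*

$$\mathbb E\sum_k\Gamma_k\le\frac{\mathcal Y+\theta T}6+48\kappa D^2L\big(H(\theta/l)+\kappa l_{\max}\big).$$

*Proof.* For a node $u$ of height $j\ge1$, write $\rho_{k,u}=\rho_k(u,s_u^*,a_u^*)$. For $q\in u$ we have $x^{u,s_u^*,a_u^*}(q)=x_k^{j-1}(q)$. Hence $\Gamma_k=\sum_u\mathbb E[\rho_{k,u}\mid\mathcal F_k]$.

A node disjoint from $\mathcal M^*$ has budget zero. On it $x^0$, $x_k^{j-1}$, $x_k^j$ and $\rho_{k,u}$ all vanish, so we discard it. At most $l_{\max}$ nodes remain at each height. Call a remaining node *mixed* if it also contains a query outside $\mathcal M^*$. Each height has at most $\min\{|\mathcal M^*|,N-|\mathcal M^*|\}\le l$ mixed nodes.

Let $\theta_u=\theta/l$ for mixed nodes and $\theta_u=0$ for the others. Put $A_u=A_u(\theta/l)$ and

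$$d_u(x)=\sum_{q\in u}P(q)|x(q)-x^0(q)|,\qquad\delta_u(x)=\sum_{q\in u}w(q)\big(x^0(q)-x(q)\big).$$

We claim that

$$d_u(x)\le A_u\big(\delta_u(x)+\theta_u\big)\qquad\text{for }x\in\{x_k^{j-1},x_k^j\}.\tag{10}$$

On $u$, both vectors are convex combinations of sets $B\subseteq u$ with $S(B)\le s_u^*$. Both sides of (10) are affine on $[0,1]^u$, so it suffices to check such a set $B$.

The set $B\cup(\mathcal M^*\setminus u)$ is feasible, differs from $\mathcal M^*$ only inside $u$, and has gap $\delta_u(B)$. If $u$ is mixed, (10) is Lemma A.1(c) for this set. If $u\subseteq\mathcal M^*$, then $d_u(B)=P(u\setminus B)\le\kappa\delta_u(B)$, which also gives (10).

Since $|g_k^j|\le1$,

$$\mathbb E[\rho_{k,u}^2\mid\mathcal F_k]\le\sum_{q\in u}P(q)\,|x_k^{j-1}(q)-x_k^j(q)|\le d_u(x_k^{j-1})+d_u(x_k^j).$$

Apply Lemma B.1 with the nonrandom rate $\eta=1/(12DA_u)$, take expectations, and use (10):

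$$\mathbb E\sum_k\rho_{k,u}\le24DLA_u+\frac1{12D}\,\mathbb E\sum_k\big(\delta_u(x_k^{j-1})+\delta_u(x_k^j)+2\theta_u\big).$$

Now sum over the remaining nodes of height $j$. The $A_u$ sum to at most $2\kappa(H(\theta/l)+\kappa l_{\max})$, and the $\theta_u$ sum to at most $\theta$. The $\delta_u$ terms sum to $\Delta(x_k^{j-1})+\Delta(x_k^j)$. Finally sum over $j$, using $\sum_j(\Delta(x_k^{j-1})+\Delta(x_k^j))\le2D\Delta(y_k)$. ∎

### B.2 From scores to regret

The term $\mathcal Y$ involves mixtures that the algorithm never proposes. The scores (2) are designed to cancel it. Summation by parts gives

$$\sum_{j=1}^D\frac{D-j+1}D\,(x_k^{j-1}-x_k^j)=x^0-y_k.$$

Therefore, suppressing the argument $q$,

$$3\Gamma_k=\sum_qP\,(\widehat C_k-3r_k)(x^0-x_k)+\sum_qP\,(\widehat C_k+r_k)(x^0-y_k).\tag{11}$$

Suppose (4) holds. Then

$$C^*-4r_k\le\widehat C_k-3r_k\le C^*-2r_k,\qquad C^*\le\widehat C_k+r_k\le C^*+2r_k.$$

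The vectors $x^0-x_k$ and $x^0-y_k$ are nonnegative on $\mathcal M^*$ and nonpositive elsewhere. Using the lower bounds on $\mathcal M^*$ and the upper bounds elsewhere, we obtain

$$3\Gamma_k\ge\Delta(x_k)+\Delta(y_k)-4\sum_{q\in\mathcal M^*}P\,r_k\,(1-x_k)-2\sum_{q\notin\mathcal M^*}P\,r_k\,(y_k-x_k).$$

We have $y_k-x_k\le y_k(1-x_k)$. By (4), $Pr_k\le b_k$, with $b_k$ as in Lemma A.5 for $\alpha=8\sigma^2L$ and $\beta=32L$. Hence

$$\Delta(x_k)+\Delta(y_k)\le3\Gamma_k+4\sum_{q\in\mathcal M^*}b_k(1-x_k)+2\sum_{q\notin\mathcal M^*}b_k\,y_k(1-x_k).\tag{12}$$

If (4) fails, (12) holds after adding 7 to the right side, because the left side is at most 2 and $3\Gamma_k\ge-5$ by (11). By Lemma A.2, these corrections total at most 7 in expectation.

Sum (12) over $k$, take expectations, and apply Lemma B.2, (8) and (9):

$$\mathcal R+\mathcal Y\le\frac{\mathcal Y+\theta T}2+\frac{\mathcal R+\theta T}2+\frac{\mathcal Y+\theta T}2+O\big(L^3[H(\theta/l)+l\sigma^2H(\theta)+l_{\max}]\big).$$

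The quantity $\mathcal Y$ is finite and cancels. Solving for $\mathcal R$ and applying Lemma A.4 gives, for every $\theta>0$,

$$Reg(T)=O\big(L\theta T+L^4[H(\theta/l)+l\sigma^2H(\theta)+l\,l_{\max}]\big).$$

Letting $\theta\to0$ proves part (1). For part (2), use $H(\theta)\le1/\theta$ and take $\theta=L^{3/2}\sqrt{l/T}$.

For part (3), Lemmas A.3(a) and A.4 bound the number of changes. The probabilities in (3) are computed upward from the leaf of $q_{t_k}$, with $O(M^2J)$ operations at each of its $D$ ancestors. Drawing a proposal takes $\widetilde O(M+N)$ operations, since the budgets at each height sum to $M$. The rest of a round takes $\widetilde O(N)$. ∎

### B.3 Deterministic costs

In the setting of Corollary 4.4, $|\widehat C_k-C^*|\le r_k$ always holds. An unseen query has no misses and exposure $t_k$. So (6) gives $P(q)r_k(q)\le2L/k$ for all $k$ and $q$, except with probability $1/T$.

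Thus (12) holds with $b_k\equiv2L/k$, and its last two terms total $O(LJl_{\max})$ over all iterations. Lemma B.2 is unchanged, and letting $\theta\to0$ gives $\mathcal R=O(L^3(H+l_{\max}))$. Without probes there are at most $J$ stays, so the proof of Lemma A.4 gives $Reg(T)\le J\mathcal R+Jl_{\max}$. ∎

## Appendix C: Proof of Theorem 5.1

Apply (5) to the request indicators, whose variance is at most $P(q)$. Except with probability $5NTe^{-L}$, all $k$ and $q$ satisfy

$$|\widehat P_k(q)-P(q)|\le r_k^P(q)\le2\sqrt{LP(q)/t_k}+16L/t_k.$$

This and (4) hold together except with probability $12NTe^{-L}\le1/T$. Assume they hold. Since $\tau'\le t'$ and $\sigma^2\le1/4$, the values at each call satisfy

$$0\le w(q)-v(q)\le2r^P(q)+2P(q)r(q)\le7\sqrt{LP(q)/\tau'(q)}+96L/\tau'(q).$$

Until the next call, $\tau_k<4\tau'$. Hence $w-v\le b_k$, with $\alpha=196L$ and $\beta=384L$.

Queries unseen at the call have $v=0$, so $v(B_k)\ge v(\mathcal M^*)$. It follows that

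$$\Delta(B_k)\le w(\mathcal M^*\setminus B_k)-v(B_k\setminus\mathcal M^*)\le(w-v)(\mathcal M^*\setminus B_k)\le b_k(\mathcal M^*\setminus B_k).$$

The failure event adds at most 1 to $\mathcal R$. By (8) and Lemma A.4,

$$Reg(T)=O\big(L\theta T+L^3[lH(\theta)+l\,l_{\max}]\big).$$

Let $\theta\to0$ for part (1), and take $\theta=L\sqrt{l/T}$ for part (2).

At most $J$ calls have $k=1$ or $t_k\ge2t'$. At any other call, some query satisfies $\tau'(q)\le\tau_k(q)/4\le t_k/4<t'/2$. This query is resident, and its exposure has quadrupled since the previous call. There are at most $J|\mathcal U|$ such calls, and Lemma A.3(a) proves part (3). ∎

## Appendix D: Proof of Theorem 6.1

Let $M=2n$. There are $n$ *small* queries of size 2, one *medium* query of size $n$, and $N-n-1\ge2$ *large* queries of size $2n$. The valid caches are:

- the set $\mathcal S$ of all small queries;
- the medium query with any $n/2$ small queries;
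- any single large query.

Thus $l=l_{\max}=n$. Put $\mu=(1+c_1)/2\in(1/2,1)$. All asymptotic statements below are as $n\to\infty$, uniformly in the other parameters.

### D.1 The case $n\sigma^2\le\ln n$

Here it suffices to prove $Reg(T)=\Omega(H)$. Let all costs equal $\mu$. Give two large queries the probabilities $1/3\pm1/h$, and spread the remaining mass evenly over the other queries. Exchanging the two large queries gives a second instance.

In each instance the more popular large query is the unique optimal cache, and its gap lies in $[\mu/h,2\mu/h]$. So $h/6\le H\le h$.

The Kullback–Leibler divergence between the two request laws is at most $16/h^2$. By Pinsker's inequality, the laws of the histories before round $t$ are within total variation $1/2$ whenever $t-1\le h^2/32$. In each such round, the probabilities of holding a suboptimal cache in the two instances sum to at least $1/2$. One instance therefore has regret at least

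$$\frac{h^2}{32}\cdot\frac14\cdot\frac\mu h\ge\frac H{256}.$$

### D.2 The case $n\sigma^2>\ln n$

**Priors.** We use [16, Lemma 1]. For each even $k>0$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and

$$\int|x|\,d\nu_1-\int|x|\,d\nu_0=2\delta_k.$$

Here $\delta_k$ is the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $k$. By Bernstein's theorem, $k\delta_k$ tends to a positive constant [16, Section 3.1].

Take $k=2\lceil\log_2n\rceil$. Let $\pi_i$ be the law of $\xi=(X+X')/2$, where $X\sim\nu_i$ and $X'$ is independent and uniform on $[-\delta_k/2,\delta_k/2]$. The laws $\pi_0,\pi_1$ are symmetric, are supported in $[-1,1]$, and have equal moments up to order $k$. Put

$$a_i=\mathbb E_{\pi_i}\max\{-\xi,0\}=\tfrac12\mathbb E_{\pi_i}|\xi|,\qquad d=a_1-a_0,\qquad\bar a=\tfrac12(a_0+a_1).$$

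Then $\delta_k/4\le d\le3\delta_k/4$. So $d=\Theta(1/\ln n)$, and both laws have density at most $2/\delta_k\le2/d$.

**Instances.** Let $\varepsilon=8/(\sigma dh)$. Since $\sigma>n^{-1/2}$ and $h\ge n^2$, we have $\varepsilon=o(1)$. Under prior $i$, draw $\xi_1,\dots,\xi_n$ independently from $\pi_i$, and define the instance as follows.

- Small query $j$ has probability $1/(2n)$. Its cost is $\mu\pm\sigma$ with probabilities $(1\pm\varepsilon\xi_j)/2$.
- The medium query has cost $\mu$ and probability $1/4-\sigma\varepsilon\bar a/(2\mu)$.
- The large queries have cost $\mu$ and share the remaining probability $1/4+o(1)$ evenly.

The request law is the same in all these instances.

Let $-nF$ be the sum of the $n/2$ smallest $\xi_j$, and let $\mathcal S'$ be the best cache containing the medium query. Then

$$w(\mathcal S')-w(\mathcal S)=\frac{\sigma\varepsilon}2(F-\bar a)=\frac4{dh}(F-\bar a).\tag{13}$$

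Call a draw from prior $i$ *typical* if $|F-a_i|\le d/4$ and the $\xi_j$ are pairwise at least $d/(40n^2)$ apart. We have

$$\Big|nF-\sum_j\max\{-\xi_j,0\}\Big|\le\Big|\,|\{j:\xi_j<0\}|-\frac n2\,\Big|.$$

Hence $\mathbb E|F-a_i|\le1/\sqrt n$, and the first condition fails with probability $o(1)$. By the density bound and a union bound, the second fails with probability at most $1/20$. So a draw is typical with probability at least $9/10$.

Since $w(\mathcal S)=\mu/2+o(1)$, caches with a large query have gap at least $1/10$. Each small query has value at least $1/(8n)\ge1/h$. With (13), this gives the following.

- **Typical under prior 0.** The optimum is $\mathcal S$, every other feasible cache has gap at least $1/h$, and $\Delta(\mathcal S')\le3/h$. Hence $h/12\le H\le h/2$.
- **Typical under prior 1.** The unique optimum is $\mathcal S'$, and $1/h\le\Delta(\mathcal S)\le3/h$. Any other choice of $n/2$ small queries loses at least $\frac{\sigma\varepsilon}{2n}\cdot\frac d{40n^2}=\frac1{10n^3h}$. The medium query has probability at least $1/5$. Hence $h/15\le H\le10n^3h$.

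**Indistinguishability.** Let $m=\lfloor k/(16\varepsilon^2)\rfloor\ge k$. Encode the first $m$ costs of a small query by their signs $z\in\{\pm1\}^m$. Under prior $i$, their density with respect to the uniform law is $f_i(z)=\mathbb E_{\pi_i}\prod_{s\le m}(1+\varepsilon\xi z_s)$. Parseval's identity and moment matching give

$$\|f_0-f_1\|_2^2=\sum_{j>k}\binom mj\varepsilon^{2j}\big(\mathbb E_{\pi_0}\xi^j-\mathbb E_{\pi_1}\xi^j\big)^2\le4\sum_{j>k}\Big(\frac{em\varepsilon^2}j\Big)^j\le4\sum_{j>k}4^{-j}.$$

The total variation distance is therefore at most $2^{-k}\le n^{-2}$ for one small query. For all small queries together it is at most $1/n$.

**Regret.** Let $t_0=\lfloor nm/3\rfloor$. Then $t_0=\Theta(n\sigma^2h^2/\ln n)$, and $t_0\le T/2$. Let $Y$ be the number of rounds with $\mathcal M_t\ne\mathcal S$. Let $E$ be the event that $Y\le t_0$ and no small query misses more than $m$ times.

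The event $E$ is determined by the requests, the policy's randomness, and the first $m$ costs of each small query, because an $(m+1)$-st miss rules out $E$ before its cost is seen. So the probabilities of $E$ under the two priors differ by at most $1/n$.

Small queries miss only in rounds counted by $Y$. In the first $t_0$ such rounds, the number of requests for a given small query is dominated by a binomial variable of mean $t_0/(2n)\le m/6$. It exceeds $m$ with probability at most $(e/6)^m\le n^{-2}$. Hence $\Pr(Y\le t_0,\ E^c)\le1/n$ on every instance.

Suppose some typical instance of prior 0 has $\Pr(Y>t_0)\ge1/2$. Its regret is then at least

$$\frac{t_0}{2h}=\Omega\Big(\frac{n\sigma^2}{\ln n}\Big)H.$$

Otherwise $E$ has probability at least $9/20-1/n$ under prior 0. Under prior 1, the probability that $E$ occurs and the instance is typical is then at least $9/20-2/n-1/10\ge1/4$. So on some typical instance of prior 1, with probability at least $1/4$, the policy holds $\mathcal S$ for at least $T/2$ rounds. The regret on that instance is at least

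$$\frac T{8h}\ge\frac{n^4h}8\ge\frac{nH}{80}.$$

In the present case $1+n\sigma^2/\ln n\le2n\sigma^2/\ln n\le n$, so either alternative gives the stated bound. ∎
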